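# Sharp smoothness and decay thresholds for Barron norm estimates of second-order linear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been claimed that divergence-form equations on $\mathbb R^d$ with VMO coefficients send ReLU Barron data to Barron solutions. We disprove this claim and determine the weighted Hölder classes on which Barron norm estimates do hold. Let $d\ge2$, and let the data be square-integrable Barron functions. We consider the Barron norm estimate for $-\operatorname{div}(A\nabla u)+u=f$, and the estimate with growth $1+\sqrt t$ for $\partial_tu=\operatorname{div}(A\nabla u)$. Each holds for every time-independent, symmetric, uniformly elliptic $A$ with $(1+|x|^2)^{\beta/2}(A-I)\in C^s$ if and only if

$$\beta>\tfrac{d+2}2,\qquad\text{and}\qquad s>\tfrac{d+1}2\ \ \text{ or }\ \ s=\tfrac{d+1}2\text{ with }d\text{ odd}.$$

The constants may depend on $d$ and $A$. For a potential in the elliptic equation, the thresholds are $\frac{d+3}2$ for decay and $\frac{d-1}2$ for smoothness. Below the smoothness threshold, smooth compactly supported data and coefficients arbitrarily close to the identity can produce a solution that is not Barron even on the unit ball.

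## 1 Introduction and main results

### 1.1 Introduction

Two-layer networks with $n$ neurons approximate Barron functions at the rate $n^{-1/2}$ in every dimension (Barron, 1993). It is therefore useful to know which partial differential equations have Barron solutions.

E & Wojtowytsch (2022a) proved Barron norm estimates for the heat equation and the screened Poisson equation. They also noted that the ReLU Barron space is not closed under products, which obstructs a theory for variable coefficients. Chen et al. (2021) assumed Barron coefficients and a smooth activation, and showed that the solution is close in $H^1$ to a Barron function.

The paper *Representation of solutions of second-order linear equations in Barron space via Green's functions*, cited below as [GF], asserts much more. According to its Theorems 1 and 2, continuous solutions with Barron data satisfy ReLU Barron norm estimates even when the coefficients are only VMO.

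Recent work gives sufficient conditions in the *spectral* Barron scale. Chen et al. (2026) and Choulli et al. (2026) treat small perturbations of a constant matrix in the spectral space of order one. Hölder regularity guarantees local membership in that space only above order $d/2+1$. Ji & Wang (2026) remove smallness for non-divergence parabolic equations whose coefficients have spectral order above four. For the ReLU space, Wojtowytsch (2026) gives counterexamples caused by boundary conditions. We know of no earlier sharp smoothness or decay condition on variable coefficients for this space.

Our contributions are the following.

1. **Counterexamples.** Both main theorems of [GF] are false in every dimension $d\ge2$. Their estimates fail even for some coefficients with bounded derivatives of all orders.
2. **Exact thresholds.** For time-independent operators without drift, we find the smoothness and the decay at infinity that restore the estimates up to a constant. All endpoints are settled, and no smallness is assumed.
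3. **A width lower bound.** For integer $s$, the worst-case error of two-layer networks over $C^s$ coefficients is at least of order $n^{-(s+1)/(d-1)}$, for any continuous activation.

**Notation.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $x=(x_1,x')$, $\mathcal B=\mathcal B(\mathbb R^d)$ and $k=\frac{d+1}2$. The space $C^s$ is the usual space of bounded Hölder functions. For integer $s$, we require bounded, uniformly continuous derivatives up to order $s$. Put $C^s_\beta=\{a:\langle x\rangle^\beta a\in C^s\}$. Finally,

$$s\succeq r\quad\text{means}\quad s>r\ \text{ or }\ s=r\in\mathbb N .$$

### 1.2 Thresholds for parabolic equations

Let $\mathcal A(s,\beta)$ be the class of real symmetric matrix fields with $A-I\in C^s_\beta$ and $A\ge\nu I$ for some $\nu>0$. These fields are uniformly continuous, hence VMO. Write $L=-\operatorname{div}(A\nabla\,\cdot\,)$.

**Theorem 1.** *Let $d\ge2$, $s>0$ and $\beta\ge0$. The following are equivalent.*

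*(i) For every $A\in\mathcal A(s,\beta)$ there is $C=C(d,A)$ such that*

$$\|e^{-tL}g\|_{\mathcal B}\le C(1+\sqrt t)\|g\|_{\mathcal B}\qquad\text{for all }t>0,\ g\in L_2\cap\mathcal B.$$

*(ii) The exponents satisfy*

$$s\succeq\frac{d+1}2\qquad\text{and}\qquad\beta>\frac{d+2}2.\tag{1}$$

*If (1) fails, then (i) fails even for $g\in C_c^\infty$ and with $e^{t/2}$ in place of $1+\sqrt t$.*

### 1.3 Thresholds for elliptic equations

Let $\mathcal V(s_0,\beta_0)$ be the class of real $V\in C^{s_0}_{\beta_0}$ with $\inf(1+V)>0$.

**Theorem 2.** *Let $d\ge2$, $s,s_0>0$ and $\beta,\beta_0\ge0$. The following are equivalent.*

*(i) For every $A\in\mathcal A(s,\beta)$ and $V\in\mathcal V(s_0,\beta_0)$ there is $C=C(d,A,V)$ such that the $H^1$ solution of $Lu+(1+V)u=f$ satisfies*

$$\|u\|_{\mathcal B}\le C\|f\|_{\mathcal B}\qquad\text{for all }f\in L_2\cap\mathcal B.$$

*(ii) Condition (1) holds, and*

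$$s_0\succeq\frac{d-1}2\qquad\text{and}\qquad\beta_0>\frac{d+3}2.\tag{2}$$

*If (ii) fails, then (i) fails even for $f\in C_c^\infty$.*

For example, given enough decay, $A\in C^2$ suffices in dimension three, while $A\in C^{3/2}$ does not suffice in dimension two.

**Remark 1 (Comparison with embedding theorems).** On a ball, $H^{(d+3)/2}$ embeds in the Barron space (Mao et al., 2024; see Li & Wang, 2026, for Besov spaces). This explains the exponent $\frac{d+1}2$ for smooth data, but it does not cover Barron data. An elliptic solution whose source has a ReLU kink is not in $H^{7/2}_{\rm loc}$. A parabolic solution starting from a kink is unbounded in $H^{3/2}_{\rm loc}$ as $t\to0$. We use instead an embedding that needs only $9/4$ derivatives across the kink, in every dimension, and that scales correctly on thin slabs.

### 1.4 Counterexamples with smooth data

Fix a real $u_0\in C_c^\infty(\mathbb R^d)$ equal to $x_1$ on the ball $B_4$. Let $\mathcal N^s_\eta$ be the set of real symmetric $A$ with $A=I$ outside $B_4$ and $\|A-I\|_{C^s}\le\eta$. Consider

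$$-\operatorname{div}(A\nabla u)+u=u_0-\Delta u_0,\tag{3}$$

$$\partial_tu-\operatorname{div}(A(t)\nabla u)=-\Delta u_0,\qquad u(0)=u_0.\tag{4}$$

In (3), $A\in\mathcal N^s_\eta$. In (4), $t\mapsto A(t)$ is a smooth path from $[0,1]$ to $\mathcal N^s_\eta$.

**Theorem 3.** *Let $d\ge2$, $s>0$ and $0<\eta<1/2$.*

*(a) If $s\not\succeq\frac{d+1}2$, the coefficients can be chosen so that both solutions are $C^1$ and compactly supported in $x$, while $u\notin\mathcal B(B_1)$ in (3), and $u(t)\notin\mathcal B(B_1)$ for every $t\in(0,1]$ in (4).*

*(b) If $s\in\mathbb N$, there is $c=c(d,s,\eta)>0$ with the following property. For every $n\ge1$, the coefficients can be chosen so that $u$ in (3), and $u(1)$ in (4), have $L_2(B_1)$ distance at least $c\,n^{-(s+1)/(d-1)}$ from every two-layer network with $n$ neurons and a continuous activation.*

**Remark 2 (Comparison with [GF]).** The examples in (a) satisfy all hypotheses of Theorems 1 and 2 of [GF], once $A(t)$ is extended constantly outside $[0,1]$. The argument in [GF] inserts piecewise constant coefficients into a Gaussian kernel and treats the result as a fundamental solution (Lemma 2 there). Such a kernel does not in general satisfy the transmission conditions across the faces of the cubes.

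## 2 Preliminaries

### 2.1 Barron space

Let $\sigma(z)=\max(z,0)$ and $\Sigma=\{(\omega,b):|\omega|+|b|=1\}$. The norm $\|f\|_{\mathcal B(\Omega)}$ is the least total variation of a measure $\mu$ on $\Sigma$ such that

$$f(x)=\int_\Sigma\sigma(\omega\cdot x+b)\,d\mu\qquad\text{on }\Omega.$$

It is infinite if no such measure exists. By homogeneity, this is the norm used in [GF]. We allow complex measures, which does not change the norm of a real function.

Let $Y=\{f:\langle x\rangle^{-d}f\in L_2\}$, a Hilbert space containing $L_\infty$. We use four elementary facts.

**(B1)** The Barron norm is lower semicontinuous under $L_{1,\rm loc}$ convergence, by weak compactness of measures on $\Sigma$. Hence it satisfies Minkowski's inequality for Bochner integrals in $Y$.

**(B2)** If $\Pi$ is a linear map of norm at most one between Euclidean spaces, then $\|f\circ\Pi\|_{\mathcal B}\le\|f\|_{\mathcal B}$. Also, $\|f(\cdot-y)\|_{\mathcal B}\le(1+|y|)\|f\|_{\mathcal B}$.

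**(B3)** If $h,h'\to0$ at $-\infty$ and $|\theta|=1$, then $\|h(\theta\cdot x)\|_{\mathcal B}\le\int(1+|z|)|h''(z)|\,dz$. Indeed, $h=\sigma*h''$ when the integral is finite.

**(B4)** If $f\in L_2\cap\mathcal B$ is represented by $\mu$, then

$$f=\int_\Sigma\phi_{\omega,b}\,d\mu,\qquad\phi_{\omega,b}(x)=\sigma(\omega\cdot x+b)-\sigma(\omega\cdot x).$$

To see this, note that $f$ is Lipschitz and square-integrable, hence bounded. Thus $\int\sigma(\omega\cdot x)\,d\mu=\lim_{R\to\infty}f(Rx)/R=0$. This is a case of a decomposition in E & Wojtowytsch (2022b).

Our counterexamples to the norm estimates come from a lacunary radial function and a Bochner–Riesz kernel.

**Lemma 1.** *(a) If $s>0$ and $s\not\succeq k$, there is a real $w\in C^{s+1}$, compactly supported in $B_2$, with $w\notin\mathcal B(B_1)$.*

*(b) For $n\ge1$, the real function $w_n(x)=\int_{|\xi|\le1}(1-|\xi|^2)e^{i\xi\cdot x}d\xi$ on $\mathbb R^n$ satisfies $|\partial^\alpha w_n|\le C_\alpha\langle x\rangle^{-(n+3)/2}$ for all $\alpha$, and $w_n\notin\mathcal B(\mathbb R^n)$.*

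The proof is in Appendix A.

### 2.2 The Green's operator on weighted spaces

Let $A$ and $V$ be real and bounded, with $A$ symmetric, $A\ge\nu I$ and $1+V\ge\nu$ for some $\nu\in(0,1]$. We study $\mathcal L=\lambda+L+V$ in two situations:

- **(I)** $V=0$, $\lambda\ne0$ and $|\arg\lambda|\le3\pi/4$;
- **(II)** $\lambda=1$.

Put $K=|\lambda|^{1/2}$ and $\Lambda=(K^2-\Delta)^{1/2}$. The next lemma is the conjugation argument of Combes & Thomas (1973).

**Lemma 2.** *There are $c_1,C>0$, independent of $\lambda$, with the following property. If $\rho>0$ is smooth and $|\nabla\rho|\le c_1K\rho$, then $S=\Lambda^{-1}\rho\mathcal L\rho^{-1}\Lambda^{-1}$ is invertible on $L_2$, and $\|S^{-1}\|\le C$.*

*Proof.* With $\mathbf b=\nabla\rho/(K\rho)$ we have

$$S=\Lambda^{-1}\big[\lambda+V-(\nabla-K\mathbf b)\cdot A(\nabla-K\mathbf b)\big]\Lambda^{-1}.\tag{5}$$

For $\mathbf b=0$, the real part of $e^{-i\arg\lambda/2}S$ is at least $\nu\cos(3\pi/8)$. Since $K\Lambda^{-1}$ and $\nabla\Lambda^{-1}$ are contractions, the terms containing $\mathbf b$ have norm $O(c_1)$. Apply the Lax–Milgram lemma. ∎

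Take $\rho=\langle cKx\rangle^{-d}$ with $c$ small. Then $\mathcal L^{-1}$ extends to a bounded operator on $Y$, and $\mathcal L^{-1}f$ is the only weak solution with $u,\nabla u\in Y$.

### 2.3 Anisotropic norms

For $0<\delta\le1$ put $X=(x_1/\delta,x')$. For $r>0$ and $0\le p\le r$, define

$$\|v\|_{r,p}=\|m\hat v\|_2,\qquad m(\xi)=\langle\xi'\rangle^{r-p}\langle(\delta\xi_1,\xi')\rangle^{p}.$$

This norm counts $r$ derivatives in $X$, of which at most $p$ fall on $X_1$. We suppress $\delta$ in the notation.

**Lemma 3.** *If $v\in L_2$ is supported in $\{|X|\le R\}$ with $R\ge1$, then*

$$\|v\|_{\mathcal B}\le C_d\,R^{3/2}\delta^{-1/2}\|\nabla v\|_{k,5/4}.$$

The proof is in Appendix B. In particular, $C_c^\infty\subset\mathcal B$.

Let $\tau_y$ denote translation by $y$ in the variable $X$. For a bounded operator $T$ on $L_2$, let $\|T\|_{(s)}$ be the $C^s$ norm of the operator-valued function $y\mapsto\tau_yT\tau_{-y}$. If $T$ is multiplication by a function, $\|T\|_{(s)}$ is controlled by the $C^s$ norm of that function in the variable $X$. This in turn is controlled by its $C^s$ norm in $x$.

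**Lemma 4.** *If $s\succeq r$, then $\|Tv\|_{r,p}\le C\|T\|_{(s)}\|v\|_{r,p}$, with $C$ independent of $\delta$.*

The proof is in Appendix C. Measuring operators by their smoothness under a group action, a property that survives inversion, is an established idea; see Beals (1977) and Gröchenig & Klotz (2010).

## 3 Proof of the main theorems

### 3.1 Prescribing the solution

We choose the solution first and then build the coefficient. Let $u_0$ be smooth, and let $W$ be a vector field such that $u_0=x_1$ near $\operatorname{supp}W$. For small $\varepsilon>0$ and $0\le t\le1$, put

$$u(t)=u_0+\varepsilon t\operatorname{div}W,\qquad P=e_1+\varepsilon t\nabla\operatorname{div}W,\qquad Q=e_1+\varepsilon W,$$

$$A(t)=I-\frac{PP^\top}{|P|^2}+\frac{QQ^\top}{P\cdot Q}.$$

This is the BFGS update of the identity, familiar from optimization. It satisfies $A(t)P=Q$, and $A(t)=I$ off $\operatorname{supp}W$. Hence $A(t)\nabla u(t)=\nabla u_0+\varepsilon W$ everywhere. Taking the divergence shows that $u(t)$ solves (4), and that $u(1)$ solves (3) with $A=A(1)$.

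The matrix $A(t)-I$ is a smooth function of $(\varepsilon W,\varepsilon t\nabla\operatorname{div}W)$ that vanishes at the origin. Therefore, for small $\varepsilon$,

$$W,\ \nabla\operatorname{div}W\in C^s_\beta\quad\Longrightarrow\quad\|A(t)-I\|_{C^s_\beta}\le C\varepsilon,\tag{6}$$

uniformly when these two fields range over a bounded set.

### 3.2 Proof of Theorem 3

Fix $\zeta\in C_c^\infty(-3,3)$ with $\zeta=1$ on $[-2,2]$. Given $w\in C^{s+1}$ compactly supported in $B_2$, set

$$W=e_1\,\zeta(x_1)\int_{-\infty}^{x_1}w(z,x')\,dz.$$

Both $W$ and $\operatorname{div}W=w+\zeta'\int_{-\infty}^{x_1}w$ are supported in $B_4$ and have $C^{s+1}$ norm at most $C\|w\|_{C^{s+1}}$. By (6), $A(t)\in\mathcal N^s_\eta$ for small $\varepsilon$. Moreover,

$$u(t)=x_1+\varepsilon tw\qquad\text{on }B_1.$$

Part (a) now follows from Lemma 1(a).

For (b) we use the following case of the theorem of Gordon et al. (2002). For $r\in\mathbb N$, the unit ball of $W^r_\infty(B_1)$ contains, for each $n$, a function at $L_2(B_1)$ distance at least $c(d,r)n^{-r/(d-1)}$ from all sums of $n$ continuous ridge functions.

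Apply this with $r=s+1$ and $n+1$ ridge functions. Extension and mollification give $w\in C_c^\infty(B_2)$ with $\|w\|_{C^{s+1}}\le C$ and at least half that distance. The number $\varepsilon$ can thus be chosen independently of $n$. Since an affine function accounts for only one ridge function, (b) follows. ∎

### 3.3 Necessity in Theorems 1 and 2

*Smoothness of $A$.* Theorem 3(a) shows that $s\succeq k$ is necessary in Theorem 2.

*Decay of $A$.* In Section 3.1 take

$$u_0=x_1\zeta(x_1/2),\qquad W=e_1\,x_1\zeta(x_1)\,w_{d-1}(x').$$

By Lemma 1(b) and (6), $A=A(1)$ belongs to $\mathcal A(s,\frac{d+2}2)$ for every $s$. The function $u=u(1)$ is bounded together with its gradient. It solves $(1+L)u=f$, where $f=u_0-\Delta u_0$ is a smooth compactly supported function of $x_1$ alone. Since $u(0,x')=\varepsilon w_{d-1}(x')$, (B2) gives $u\notin\mathcal B$.

Let $f_R=f(x_1)\chi(x'/R)$, where $\chi\in C_c^\infty$, $\chi(0)=1$ and $R\ge1$. By (B2), $\|f_R\|_{\mathcal B}\le\|f_1\|_{\mathcal B}<\infty$. As $R\to\infty$ we have $f_R\to f$ in $Y$, so $(1+L)^{-1}f_R\to u$ in $Y$. By (B1),

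$$\|(1+L)^{-1}f_R\|_{\mathcal B}\to\infty.$$

Hence $\beta>\frac{d+2}2$ is necessary in Theorem 2.

*The potential.* Take $A=I$, and suppose that $u_0=1$ near $\operatorname{supp}w$. Then

$$u=u_0+\varepsilon w,\qquad V=\frac{\varepsilon(\Delta w-w)}{1+\varepsilon w}$$

satisfy $-\Delta u+(1+V)u=u_0-\Delta u_0$.

If $s_0\not\succeq k-1$, take $w$ from Lemma 1(a) with $s=s_0+1$, and take $u_0\in C_c^\infty$. Then $V\in C^{s_0}$ has compact support, and $u\notin\mathcal B$.

If $\beta_0\le\frac{d+3}2$, take $w=w_d$ and $u_0\equiv1$. Then $V\in\mathcal V(s_0,\beta_0)$ for every $s_0$, and $u\notin\mathcal B$. The preceding limit argument applies with $f_R=\chi(x/R)$, where now $\chi\in C_c^\infty(\mathbb R^d)$.

*The parabolic equation.* We have $(1+L)^{-1}=\int_0^\infty e^{-t}e^{-tL}dt$. By (B1), a bound $\|e^{-tL}g\|_{\mathcal B}\le Ce^{t/2}\|g\|_{\mathcal B}$ on $C_c^\infty$ would imply the elliptic estimate on $C_c^\infty$ with $V=0$. The first two examples exclude this when (1) fails. ∎

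### 3.4 Barron norm estimate for the Green's operator

From now on assume (1). In situation (II) assume also (2), and replace $s$ by $\min(s,s_0+1)$. Then $s\succeq k$ and $V\in C^{s-1}_{\beta_0}$.

Fix $\vartheta>0$ with $\beta\ge\frac{d+2}2+2\vartheta$ and, in (II), $\beta_0\ge\frac{d+3}2+3\vartheta$. Set

$$\gamma=\tfrac32+\vartheta,\qquad\kappa=\min(1,K),\qquad c_0=\min(1,c_1/\gamma),\qquad\rho=\langle c_0\kappa X\rangle^\gamma.$$

Implicit constants below do not depend on $\lambda$ or $\delta$.

**Lemma 5.** *If $\kappa/K\le\delta\le1$, then*

$$\|\mathcal L^{-1}G\|_{\mathcal B}\lesssim\kappa^{-3/2}\delta^{-1/2}\|\Lambda^{-1}(\rho G)\|_{k,5/4}.$$

*The constant depends on the coefficients only through $\nu$, $\|A\|_{C^s}$ and $\|V\|_{C^{s-1}}$.*

The proof is in Appendix D. We apply the lemma to one neuron at a time.

**Theorem 4.** *Assume (1) in situation (I), or (1) and (2) in situation (II). Then, with $C$ independent of $\lambda$,*

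$$\|\lambda\mathcal L^{-1}f\|_{\mathcal B}\le C(1+|\lambda|^{-1/2})\|f\|_{\mathcal B}\qquad\text{for all }f\in L_2\cap\mathcal B.$$

*Proof.* **Step 1: reduction to one neuron.** The map $(\omega,b)\mapsto\phi_{\omega,b}$ is continuous into $Y$. By (B1) and (B4), it suffices to bound $\lambda\mathcal L^{-1}\phi_{\omega,b}$ uniformly for $\omega\ne0$.

Our hypotheses are uniform under rotations, so we may take $\omega=|\omega|e_1$. With $z_0=-b/|\omega|$ and $M=1+|z_0|$, we have

$$\phi_{\omega,b}=\phi(x_1)/M,\qquad\phi(z)=\sigma(z-z_0)-\sigma(z).$$

We must show that $\|\lambda\mathcal L^{-1}\phi\|_{\mathcal B}\lesssim M(1+K^{-1})$, uniformly in $z_0$.

**Step 2: subtracting the constant-coefficient solution.** Let $E(z)=\frac12\sqrt\lambda\,e^{-\sqrt\lambda|z|}$, and let $U=E*\phi$, regarded as a function of $x_1$. Note that $\operatorname{Re}\sqrt\lambda\ge K\cos(3\pi/8)$. We have $\lambda U-U''=\lambda\phi$ and $U''=E(\cdot-z_0)-E$. By (B3),

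$$\|U\|_{\mathcal B}\lesssim M+K^{-1}.$$

Up to sign, $\phi'$ is the indicator of an interval of length $|z_0|$. Since $\hat E=\lambda/(\lambda+\xi_1^2)$, we get $|\widehat{U'}(\xi_1)|\lesssim M\langle\xi_1\rangle^{-1}\langle\xi_1/K\rangle^{-2}$. Hence

$$\|U'\|_{H^{1/4}(\mathbb R)}\lesssim M\ \text{ for all }K,\qquad\|U'\|_{H^{5/4}(\mathbb R)}\lesssim MK^{1/2}\ \text{ for }K\le1.\tag{7}$$

With $a=A-I$ and $F=ae_1U'$, uniqueness in $Y$ gives

$$\lambda\mathcal L^{-1}\phi=U+\mathcal L^{-1}\operatorname{div}F-\mathcal L^{-1}(VU).\tag{8}$$

Let $\psi(x')=\langle x'\rangle^{-(d-1)/2-\vartheta}$, which lies in every Sobolev space $H^r(\mathbb R^{d-1})$. Since $m(\xi)\le\langle\delta\xi_1\rangle^p\langle\xi'\rangle^r$, Lemma 4 yields

$$\|\Theta\,\psi(x')h(x_1)\|_{r,p}\lesssim\|\langle\delta\xi_1\rangle^p\hat h\|_2\tag{9}$$

whenever $\Theta$ is bounded in $C^{s'}$ in the variable $X$, with $s'\succeq r$. In each use of (9) below, this boundedness follows from the choice of $\vartheta$.

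**Step 3: the case $K\le1$.** Take $\delta=1$. We have $\rho\operatorname{div}F=\operatorname{div}(\rho F)-K\mathbf b\cdot\rho F$, where $\mathbf b=\nabla\rho/(K\rho)$ is uniformly bounded with all its derivatives. Apply Lemma 5, then (9) with $\Theta=\rho ae_1/\psi$, then (7):

$$\|\mathcal L^{-1}\operatorname{div}F\|_{\mathcal B}\lesssim K^{-3/2}\|\rho F\|_{k,5/4}\lesssim K^{-3/2}\|U'\|_{H^{5/4}}\lesssim M/K.$$

**Step 4: the case $K>1$.** Put $q=\operatorname{div}(ae_1)\in C^{s-1}_\beta$. Then

$$\operatorname{div}F=qU'-a_{11}E(x_1)+a_{11}E(x_1-z_0).$$

For the first term take $\delta=1$. Comparing symbols gives

$$\|\Lambda^{-1}G\|_{k,5/4}\le\|G\|_{k-1,1/4}\qquad(K\ge1,\ \delta=1).\tag{10}$$

Since $s-1\succeq k-1$, we may use (9) with $\Theta=\rho q/\psi$. Lemma 5 and (7) give

$$\|\mathcal L^{-1}(qU')\|_{\mathcal B}\lesssim\|U'\|_{H^{1/4}}\lesssim M.$$

The second term is concentrated in a slab of width $1/K$, so we take $\delta=1/K$. The symbol of $\Lambda$ is at least $K\langle\delta\xi_1\rangle$, and $\langle(\delta\xi_1,\xi')\rangle\le\langle\delta\xi_1\rangle\langle\xi'\rangle$. Therefore

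$$\|\Lambda^{-1}G\|_{k,5/4}\le K^{-1}\|G\|_{k,1/4}.$$

Use (9) with

$$\Theta=\frac{\rho\,a_{11}}{\psi\,\langle X_1\rangle^\gamma},\qquad h(x_1)=\langle Kx_1\rangle^\gamma E(x_1).$$

Scaling gives $\|h\|_2+\delta\|h'\|_2\lesssim K^{1/2}$. By Lemma 5,

$$\|\mathcal L^{-1}(a_{11}E)\|_{\mathcal B}\lesssim K^{1/2}\cdot K^{-1}\cdot K^{1/2}=1.$$

This last bound uses the decay of $a$ only through $\|\langle x'\rangle^\beta a\|_{C^s}$, which is invariant under translation in $x_1$. We may therefore translate by $z_0e_1$ to treat the third term. By (B2), its contribution is $O(M)$.

**Step 5: the potential.** This term occurs only when $\lambda=1$, and then $|U|+|U'|\le M$. Take $\delta=1$. Apply Lemma 5, (10), and (9) with

$$\Theta=\rho V\psi^{-1}\langle x_1\rangle^{1/2+\vartheta},\qquad h=\langle x_1\rangle^{-1/2-\vartheta}U.$$

We obtain $\|\mathcal L^{-1}(VU)\|_{\mathcal B}\lesssim\|h\|_{H^1}\lesssim M$.

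Every term in (8) is thus $O(M(1+K^{-1}))$ in $\mathcal B$. ∎

### 3.5 Sufficiency in Theorems 1 and 2

Situation (II) of Theorem 4 is the estimate in Theorem 2.

For Theorem 1, let $\Gamma$ be the boundary of $\{|\lambda|\ge1/t,\ |\arg\lambda|\le3\pi/4\}$, oriented upwards. Since $L$ is nonnegative and self-adjoint,

$$e^{-tL}g=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\lambda+L)^{-1}g\,d\lambda\qquad\text{in }L_2.$$

On $\Gamma$ we have $|\lambda|^{-1/2}\le\sqrt t$. The integral $\int_\Gamma|e^{\lambda t}|\,|d\lambda|/|\lambda|$ is finite and independent of $t$. Theorem 4 and (B1) complete the proof. ∎

## 4 Conclusion and future work

The estimates of [GF] fail for VMO coefficients. On the weighted Hölder scale, they require about $d/2$ derivatives and about $d/2$ powers of decay. For the operators considered here, conditions (1) and (2) give the exact amounts. Three questions remain open.

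- Our constants depend on $d$ and on the coefficients. We have not determined their optimal growth with $d$.
- Sufficiency is proved for time-independent coefficients without drift. The counterexamples apply to the larger class in [GF], but further conditions may be needed there.
- The thresholds concern whole classes. It would be interesting to characterize the individual coefficients for which the estimates hold.

## A Proof of Lemma 1

For an even continuous function $h$ on $\mathbb R$, let $\mathcal Mh(x)$ be the mean of $h(\theta\cdot x)$ over $\theta\in S^{n-1}$. We use a criterion in the spirit of the radial computations of Ongie et al. (2020).

*Claim. If $\mathcal Mh\in\mathcal B(B_R)$ with $R\le\infty$, then $h''$ is a measure on $(-R,R)$ and $\int_{(-R,R)}(1+|z|)\,d|h''|<\infty$.*

To prove the claim, average a representation of $\mathcal Mh$ over the orthogonal group. This gives $\mathcal Mh=\mathcal M\tilde h$ on $B_R$, where

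$$\tilde h(z)=\tfrac12\int_\Sigma\big[\sigma(|\omega|z+b)+\sigma(-|\omega|z+b)\big]d\mu.$$

Each neuron contributes at most $|\omega|+|b|=1$ to the weighted second derivative. So $\int(1+|z|)\,d|\tilde h''|\le|\mu|(\Sigma)$.

It remains to see that $h=\tilde h$ on $(-R,R)$. This is clear for $n=1$. For $n\ge2$ and $|x|^2=t$,

$$|x|^{n-2}\mathcal Mh(x)=c_n\int_0^t(t-z)^{(n-3)/2}\,\frac{h(\sqrt z)}{\sqrt z}\,dz.$$

This is a Riemann–Liouville integral. It is injective on integrable functions, because a further fractional integration turns it into an ordinary repeated integral. The claim follows.

We also use the standard decay of $J_n=\mathcal M\cos$ (Stein, 1993, Chapter VIII):

$$|\partial^\alpha J_n(x)|\le C_\alpha\langle x\rangle^{-(n-1)/2}.\tag{11}$$

**(a)** Let $\chi\in C_c^\infty(\mathbb R)$ be real and even, zero on $[-1,1]$, and one on $[2,9]$. Put

$$h_j(z)=4^{-j}\chi(z)\cos(2^jz),\qquad h=\sum_{j\ge1}h_j.$$

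Then $\mathcal Mh_j=0$ on $B_1$, and

$$\mathcal Mh_j(x)=\frac{4^{-j}}{2\pi}\int\hat\chi(t)\,J_d\big((2^j+t)x\big)\,dt.$$

For $|x|\ge1$, (11) and the rapid decay of $\hat\chi$ give

$$|\partial^\alpha\mathcal Mh_j(x)|\lesssim4^{-j}\int|\hat\chi(t)|\,\langle2^j+t\rangle^{|\alpha|-(d-1)/2}dt\lesssim2^{j(|\alpha|-k-1)}.$$

Summing over $j$ shows that $\mathcal Mh\in C^r$ for $r<k+1$. If $k$ is not an integer, the same holds for $r=k+1$: to estimate an increment of length $\ell$, split the sum at $2^j\approx1/\ell$. Hence $\mathcal Mh\in C^{s+1}$ whenever $s\not\succeq k$.

On $(2,9)$, an interval longer than $2\pi$, we have $h''=-\sum_j\cos(2^jz)$. If this periodic distribution were a measure, its Fejér means would be bounded in $L_1$. The $L_1$ and $L_2$ norms of trigonometric polynomials with frequencies $\pm2^j$ are equivalent (Zygmund, 1959, Chapter V). The coefficients would then be square-summable, which they are not.

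By the claim, $\mathcal Mh\notin\mathcal B(B_9)$. Let $w$ be $\mathcal Mh(9x)$ times a cutoff in $C_c^\infty(B_2)$ that equals one on $B_1$.

**(b)** The uniform measure on $S^{n+3}$ projects onto $\mathbb R^n$ with density proportional to $(1-|\xi|^2)_+$. So $w_n$ is a multiple of the restriction of $J_{n+4}$ to $\mathbb R^n$, and (11) gives the stated decay.

In polar coordinates, $w_n$ is a multiple of $\mathcal Mh$ with $h(z)=\int_0^1(1-t^2)t^{n-1}\cos(tz)\,dt$. Three integrations by parts give

$$h''(z)=-\int_0^1(1-t^2)t^{n+1}\cos(tz)\,dt=\frac{2\cos z}{z^2}+O(|z|^{-3}).$$

Thus $\int|z||h''|\,dz=\infty$, and the claim gives $w_n\notin\mathcal B(\mathbb R^n)$. ∎

## B Proof of Lemma 3

We refine the Radon transform argument of Ongie et al. (2020) and Mao et al. (2024) by inserting a weight in the angular variable. By mollification and (B1), we may assume that $v$ is smooth and supported in $\{|X|\le2R\}$.

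For $\theta\in S^{d-1}$ define $h_\theta$ and $g_\theta$ by

$$\hat h_\theta(t)=|t|^{d-1}\hat v(t\theta),\qquad\hat g_\theta(t)=(it)^{d+1}\hat v(t\theta).$$

Fourier inversion gives $v(x)=c_d\int h_\theta(\theta\cdot x)\,d\theta$. By the Riemann–Lebesgue lemma, $h_\theta$ and $h_\theta'$ vanish at infinity.

The function $g_\theta$ is the derivative of order $d+1$ of the Radon transform of $v$. So its moments of order zero and one vanish, and it is supported in $[-\ell,\ell]$, where $\ell=2R(\delta+|\theta'|)\le4R$.

Up to sign, $h_\theta''$ equals $g_\theta$ for odd $d$, and the Hilbert transform of $g_\theta$ for even $d$. In both cases

$$\|h_\theta''\|_2=\|g_\theta\|_2,\qquad|h_\theta''(z)|\lesssim\ell^2|z|^{-3}\|g_\theta\|_1\quad\text{for }|z|\ge2\ell.$$

It follows that $\int(1+|z|)|h_\theta''|\,dz\lesssim(1+\ell)\ell^{1/2}\|g_\theta\|_2$. By (B3),

$$\|v\|_{\mathcal B}\lesssim R^{3/2}\int_{S^{d-1}}(\delta+|\theta'|)^{1/2}\|g_\theta\|_2\,d\theta.$$

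Apply the Cauchy–Schwarz inequality with the weight $\varpi(\theta)=|\theta'|^{k-5/4}(\delta+|\theta'|)^{5/4}$. Using the angle $t$ between $\theta$ and the $x_1$-axis, and $2k=d+1$, we find

$$\int(\delta+|\theta'|)\,\varpi^{-2}\,d\theta\lesssim\int_0^\infty(\delta+t)^{-3/2}t^{-1/2}\,dt=\frac2\delta.$$

Plancherel's theorem and polar coordinates give

$$\int\varpi^2\|g_\theta\|_2^2\,d\theta=C\int|\xi'|^{2k-5/2}(\delta|\xi|+|\xi'|)^{5/2}|\xi|^2|\hat v|^2\,d\xi\lesssim\|\nabla v\|_{k,5/4}^2.$$

The last three displays prove the lemma. ∎

## C Proof of Lemma 4

After a dilation in $x_1$ we may assume that $\delta=1$. Normalize $\|T\|_{(s)}=1$ and write $T_y=\tau_yT\tau_{-y}$.

**The case $s=r\in\mathbb N$.** Differentiate $\tau_yTv=T_y\tau_yv$ at $y=0$ up to order $r$. Derivatives in $y'$ alone give the estimate for $p=0$, and all derivatives give it for $p=r$. Interpolation of weighted $L_2$ spaces gives it for $0<p<r$.

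**The case $s>r$.** Let $\varphi$ be a Schwartz function whose Fourier transform is supported in $B_1$ and equals one near the origin. Put $T^{(N)}=\int N^d\varphi(Ny)T_y\,dy$. The higher moments of $\varphi$ vanish, so Taylor's formula gives $\|T-T^{(N)}\|\lesssim N^{-s}$.

For $j\ge0$, let $P_j$ be the Fourier projection onto $D_j=\{2^{jr}\le m<2^{(j+1)r}\}$. Peetre's inequality gives $m(\xi)\le2^{r/2}\langle\xi-\tilde\xi\rangle^rm(\tilde\xi)$. Hence

$$\operatorname{dist}(D_j,D_l)\ge2^{|j-l|-2}\qquad\text{for }|j-l|\ge3.$$

For such $j,l$ and $N=2^{|j-l|-3}$, we have $P_jT^{(N)}P_l=0$. Indeed, if $T$ has rank one, then $y\mapsto(T_yP_lv,P_j\tilde v)$ is the Fourier transform of an integrable function that vanishes on $B_{2N}$. Its integral against $N^d\varphi(Ny)$ is therefore zero. The identity extends to general $T$ by bounded strong approximation with finite-rank operators.

Consequently $\|P_jTP_l\|\lesssim2^{-s|j-l|}$ for all $j,l$, and

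$$2^{jr}\|P_jTv\|_2\lesssim\sum_l2^{-(s-r)|j-l|}\,2^{lr}\|P_lv\|_2.$$

Young's inequality on $\ell^2$ finishes the proof. ∎

## D Proof of Lemma 5

Since $\kappa/\delta\le K$, the field $\mathbf b=\nabla\rho/(K\rho)$ satisfies $|\mathbf b|\le\gamma c_0\le c_1$. Its derivatives in $X$ are bounded uniformly in $\lambda$ and $\delta$. So Lemma 2 applies.

We first show that $\|S\|_{(s)}\lesssim1$. Apart from the potential term, (5) is a finite sum of terms $T_1\Theta T_2$. Each $T_i$ is $K\Lambda^{-1}$ or some $\partial_j\Lambda^{-1}$, a contraction that commutes with translations. Each $\Theta$ is $\lambda/K^2$ or a product of entries of $A$ and $\mathbf b$, and so is bounded in $C^s$ in the variable $X$.

The potential occurs only when $K=\delta=1$. In that case

$$\partial_{y_j}\big[\Lambda^{-1}V(\cdot+y)\Lambda^{-1}\big]=(\partial_j\Lambda^{-1})V(\cdot+y)\Lambda^{-1}-\Lambda^{-1}V(\cdot+y)(\partial_j\Lambda^{-1}).$$

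This identity holds weakly, and its right side is $C^{s-1}$ in operator norm. So the potential term is $C^s$ in $y$, and $\|S\|_{(s)}\lesssim1$.

The operators $S_y=\tau_yS\tau_{-y}$ have uniformly bounded inverses. The identities

$$\partial S_y^{-1}=-S_y^{-1}(\partial S_y)S_y^{-1},\qquad S_y^{-1}-S_z^{-1}=S_y^{-1}(S_z-S_y)S_z^{-1}$$

then give $\|S^{-1}\|_{(s)}\lesssim1$.

Let $v=\mathcal L^{-1}G$. Because $\rho\ge1$, the function $\rho^{-1}\Lambda^{-1}S^{-1}\Lambda^{-1}(\rho G)$ is an $H^1$ solution of the same equation, so it equals $v$. Lemma 4 gives

$$\|\Lambda(\rho v)\|_{k,5/4}\lesssim\|\Lambda^{-1}(\rho G)\|_{k,5/4}.\tag{12}$$

Take a smooth dyadic partition of unity $(\chi_j)_{j\ge0}$ in the variable $c_0\kappa X$. Then $\chi_j$ is supported in $\{|X|\le R_j\}$ with $R_j=2^{j+1}/(c_0\kappa)$. Put $\Theta_j=\chi_j/\rho$. The functions $\Theta_j$ and $K^{-1}\nabla_x\Theta_j$, and their derivatives in $X$, are $O(2^{-j\gamma})$. Since

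$$\nabla(\chi_jv)=\Theta_j\nabla(\rho v)+(K^{-1}\nabla\Theta_j)\,K\rho v,$$

Lemmas 3 and 4 give

$$\|\chi_jv\|_{\mathcal B}\lesssim2^{j(3/2-\gamma)}\kappa^{-3/2}\delta^{-1/2}\|\Lambda(\rho v)\|_{k,5/4}.$$

These bounds are summable because $\gamma>3/2$. The lemma follows from (B1) and (12). ∎
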